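# A short proof of the convergence of a continuation method under majorant conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the local convergence theorem of Nisha, Parida and Kumari for the continuation method joining the Chebyshev and super-Halley iterations in Banach spaces. The operator is twice continuously differentiable near a nonsingular zero, and its second derivative has a convex increasing majorant centered at that zero. For every parameter in $[0,1]$ we obtain their convergence ball, cubic error constant and uniqueness ball. The proof consists of one error identity and one scalar inequality. Their second, two-point majorant is not needed.

*Key words and phrases:* continuation method, majorant conditions, local convergence, convergence ball.

## 1. Introduction

Let $\mathbb W_1,\mathbb W_2$ be Banach spaces, let $\mathbb D\subset\mathbb W_1$ be open and convex, and let $F:\mathbb D\to\mathbb W_2$. We wish to compute a solution $\tau$ of

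$$F(w)=0. \tag{1}$$

A local convergence theorem for an iterative method supplies a ball of safe starting points around $\tau$, together with an error estimate. For Newton's method, Wang [10] and Ferreira [4] obtained such theorems by comparing $F$ with a scalar function.

The classical third order methods also use the linear operator

$$\mathcal L_F(w)=F'(w)^{-1}F''(w)\big(F'(w)^{-1}F(w),\,\cdot\,\big).$$

For $\alpha\in[0,1]$, the continuation method is $w_{n+1}=G_\alpha(w_n)$, where

$$G_\alpha(w)=w-\Big[I+\tfrac12\mathcal L_F(w)+\tfrac\alpha2\mathcal L_F(w)^2\big(I-\mathcal L_F(w)\big)^{-1}\Big]F'(w)^{-1}F(w). \tag{2}$$

It is Chebyshev's method at $\alpha=0$ and the super-Halley method at $\alpha=1$. Homotopies between third order methods were considered by Ezquerro, Gutiérrez and Hernández [3], and the semilocal convergence of (2) was studied by Prashanth and Gupta [9].

On the local side, Huang and Ma [5] treated the related Euler–Halley family under a generalized Lipschitz condition. Majorant conditions were used for Halley's method in [1], for Chebyshev's method in [6] and for the super-Halley method in [7]. Nisha, Parida and Kumari [8, Theorem 3.3] gave the corresponding theorem for (2). We know of no proof of that theorem other than theirs, which uses two majorant functions, three preparatory lemmas and a long expansion of the error.

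Here we prove their theorem more directly. We express the error of (2) through the error of Newton's method, and we bound every term by constants computed at the boundary of the ball. An elementary inequality then compares the result with the constant of [8]. This route also avoids a step of the original proof that its hypotheses do not justify (Remark 4.1).

The bound on the Newton error and the device of rescaling to the boundary come from the theory of Newton's method [4, 10]. The use of a centered condition alone on $F''$ appears, for Halley's method with a Lipschitz bound, in work of Argyros and Ren [2]. Our proofs rely only on Taylor's formula and on Banach's lemma: if $\|S\|\le c<1$, then $I-S$ is invertible and $\|(I-S)^{-1}\|\le1/(1-c)$.

Section 2 contains the hypotheses and the scalar inequality. Section 3 proves the theorem and records two special cases. Section 4 gives remarks and an example, and Section 5 concludes. Open and closed balls are written $B(w,r)$ and $\bar B(w,r)$.

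## 2. Preliminaries

Throughout, $\alpha\in[0,1]$, the operator $F$ is twice continuously Fréchet differentiable on $B(\tau,\wp)\subset\mathbb D$, $F(\tau)=0$, and $F'(\tau)$ has a bounded inverse. We assume the centered majorant condition

$$\|F'(\tau)^{-1}[F''(w)-F''(\tau)]\|\le f_*''(\|w-\tau\|)-f_*''(0),\qquad w\in B(\tau,\wp), \tag{3}$$

where $f_*\in C^2[0,\wp)$ satisfies:

- **(M₁)** $f_*'(0)=-1$ and $f_*''(0)>0$;
- **(M₂)** $f_*''$ is convex and increasing;
- **(M₃)** $f_*'$ has a zero $\wp_0\in(0,\wp)$, necessarily unique;
- **(M₄)** $\|F'(\tau)^{-1}F''(\tau)\|\le f_*''(0)$.

These are the hypotheses on $f_*$ in the form used in [8, Lemmas 3.1 and 3.2]. That paper also bounds the difference of $F''$ at two arbitrary points by means of a second function $f$. Such a bound makes $F''$ continuous, and we need nothing else from it.

We recall the radius of [8], keeping its notation. The function

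$$J_2(\zeta)=\frac{(2+f_*'(\zeta))\,f_*''(\zeta)\,\zeta}{f_*'(\zeta)^2}$$

increases from $0$ to $\infty$ on $[0,\wp_0)$. Let $\wp_1$ be the point where it equals $1$. On $(0,\wp_1)$ put

$$J_4(\zeta)=\frac{-1}{2(1-J_2(\zeta))f_*'(\zeta)}\left[\frac1\zeta-\frac{f_*''(\zeta)^2}{f_*'(\zeta)}+\frac12J_2(\zeta)\big(1+(1+\alpha)J_2(\zeta)\big)\frac{f_*''(\zeta)}\zeta\right].$$

The continuous function $\zeta^2J_4(\zeta)$ tends to $0$ at $0$ and to $\infty$ at $\wp_1$. Hence there is a smallest $\wp_*\in(0,\wp_1)$ with

$$\wp_*^2\,J_4(\wp_*)=1. \tag{4}$$

Our estimates use the following quantities. For a radius $\rho\in(0,\wp_0)$, set

$$a=-f_*'(\rho)\in(0,1),\qquad \varphi(\theta)=\frac{\rho f_*''(\theta\rho)}a\quad(0\le\theta\le1),$$

$$x=\varphi(1),\qquad p=\int_0^1\theta\varphi(\theta)\,d\theta,\qquad v=1+p,\qquad \ell=xv.$$

When $\ell<1$, set

$$T=p+\frac{xv^2}2+\frac{\alpha v\ell^2}{2(1-\ell)}. \tag{5}$$

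In Section 3, $T/\rho^2$ will be a cubic error constant on $B(\tau,\rho)$. The next lemma compares it with (4).

**Lemma 2.1.** *For $\rho=\wp_*$ we have $\ell<1$ and $T\le1$.*

*Proof.* Put $J=J_2(\rho)<1$ and $q=\int_0^1\varphi=(1-a)/a$, so that $J=x(1+2q)$. Since $0\le\varphi\le x$, we have $p\le x/2$ and $p\le q\le x$. Thus $\ell\le J<1$. Also $q(1+2q)\le J<1$ gives $q<\frac12$, and therefore $J^2\le J\le2x$.

Equation (4) reads

$$1-J=\frac\rho{2a}+\frac{x^2}2+\frac{xJ}4\big(1+(1+\alpha)J\big).$$

Discarding $\rho/(2a)$, we obtain

$$H:=J+x\Big(\frac x2+\frac J4+\frac{J^2}2\Big)\le1+(1-\alpha)\frac{xJ^2}4\le1+(1-\alpha)\frac{x^2}2. \tag{6}$$

Put $K=\frac32x+(1+x)p$. Expanding (5) gives

$$(1-\ell)(1-T)=1-K+\frac{xp^2}2+(1-\alpha)\frac{v\ell^2}2\ \ge\ 1+(1-\alpha)\frac{x^2}2-K.$$

By (6), it is enough to show that $K\le\max\{1,H\}$.

Suppose $K>1$. Since $K\le2x+x^2/2$, we have $x>\frac37$. Hence

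$$K-J-\frac x2=p-x(2q-p)\le\frac{10p-6q}7\le\frac x7\int_{3/5}^1(10\theta-6)\,d\theta=\frac{4x}{35}<\frac x8,$$

where the second inequality uses $0\le\varphi\le x$. So $1<K<J+\frac58x$. As $J^2\ge J-\frac14$,

$$\frac x2+\frac J4+\frac{J^2}2\ge\frac34\Big(J+\frac58x\Big)-\frac18>\frac58 .$$

Therefore $H>J+\frac58x>K$. ∎

## 3. Local convergence of the continuation method

Replacing $F$ by $F'(\tau)^{-1}F$ changes neither its zeros, the method nor the hypotheses. In the proofs we therefore take $F'(\tau)=I$. For $\|z\|<\wp$, conditions (3) and (M₄), followed by one integration, give

$$\|F''(\tau+z)\|\le f_*''(\|z\|),\qquad \|F'(\tau+z)-I\|\le1+f_*'(\|z\|). \tag{7}$$

**Lemma 3.1.** *Let $\rho\in(0,\wp_0)$ be such that $\ell<1$. For $w\in B(\tau,\rho)$, the operators $F'(w)$ and $I-\mathcal L_F(w)$ are invertible, and*

$$\|G_\alpha(w)-\tau\|\le\frac T{\rho^2}\,\|w-\tau\|^3 .$$

*Proof.* Write $z=w-\tau$, $t=\|z\|$ and $s=t/\rho<1$. By (7) and Banach's lemma, $F'(w)$ is invertible with $\|F'(w)^{-1}\|\le1/a$. Consider the bilinear maps

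$$A_\theta=F'(w)^{-1}F''(\tau+\theta z),\qquad 0\le\theta\le1.$$

Convexity gives $f_*''(s\theta\rho)-f_*''(0)\le s\,[f_*''(\theta\rho)-f_*''(0)]\le sf_*''(\theta\rho)$. So (7) and (3) yield

$$\|A_\theta\|\le\frac{\varphi(\theta)}\rho,\qquad \|A_\theta-A_0\|\le\frac{s\,\varphi(\theta)}\rho. \tag{8}$$

Let $u=F'(w)^{-1}F(w)$ and $L=\mathcal L_F(w)=A_1(u,\cdot)$. Taylor's formula for $F(\tau)=0$ about $w$ expresses the Newton error as

$$d:=z-u=\int_0^1\theta A_\theta(z,z)\,d\theta .$$

Hence $\|d\|\le pst$, $\|u\|\le vt$ and $\|L\|\le\ell s$. In particular $I-L$ is invertible, with $\|(I-L)^{-1}\|\le1/(1-\ell)$.

Since $Lu=A_1(u,u)=A_1(z,z)-A_1(d,z)-A_1(u,d)$, definition (2) becomes

$$G_\alpha(w)-\tau=\int_0^1\theta\,(A_\theta-A_1)(z,z)\,d\theta+\frac12\big[A_1(d,z)+A_1(u,d)\big]-\frac\alpha2L^2(I-L)^{-1}u. \tag{9}$$

By (8), $\|A_\theta-A_1\|\le s(\varphi(\theta)+x)/\rho$. Bounding the three terms of (9) in order, we get

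$$\|G_\alpha(w)-\tau\|\le\left[\Big(p+\frac x2\Big)+\frac{xp(1+v)}2+\frac{\alpha v\ell^2}{2(1-\ell)}\right]s^2t .$$

The bracket equals $T$, because $1+p(1+v)=v^2$. ∎

We can now prove Theorem 3.3 of [8].

**Theorem 3.2.** *Let $\alpha\in[0,1]$. Let $F$ be twice continuously differentiable on $B(\tau,\wp)$, with $F(\tau)=0$ and $F'(\tau)$ boundedly invertible, and assume (3) and (M₁)–(M₄). For every $w_0\in B(\tau,\wp_*)$, the sequence $w_{n+1}=G_\alpha(w_n)$ is well defined, stays in $B(\tau,\wp_*)$ and converges Q-cubically to $\tau$, with*

$$\|w_{n+1}-\tau\|\le J_4(\wp_*)\,\|w_n-\tau\|^3,\qquad n\ge0. \tag{10}$$

*Moreover, $\tau$ is the only solution of (1) in $\bar B(\tau,\wp_0)$.*

*Proof.* Take $\rho=\wp_*$ and put $s_n=\|w_n-\tau\|/\wp_*$. If $s_n<1$, Lemmas 2.1 and 3.1 show that $w_{n+1}$ is defined and $s_{n+1}\le s_n^3$. By (4), this inequality is (10). By induction, all iterates are defined and lie in $B(\tau,\wp_*)$, and $s_n\le s_0^{3^n}\to0$.

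For uniqueness, let $0<\|z\|\le\wp_0$. Since $f_*'<0$ on $[0,\wp_0)$, (7) gives

$$\|F(\tau+z)-z\|\le\|z\|\int_0^1\big(1+f_*'(\theta\|z\|)\big)\,d\theta<\|z\|.$$

Hence $F(\tau+z)\ne0$. ∎

### 3.1. Special cases

In the two cases singled out in [8], the numbers $x$ and $p$ that determine $T$ are explicit.

**Smale-type.** Let $\gamma>0$. Suppose that $F$ is the sum of its Taylor series at $\tau$ on $B(\tau,1/\gamma)\subset\mathbb D$, and that $\|F'(\tau)^{-1}F^{(n)}(\tau)\|\le n!\,\gamma^{n-1}$ for $n\ge2$. Termwise comparison gives the hypotheses with

$$f_*(\zeta)=\frac{\gamma\zeta^2}{1-\gamma\zeta}-\zeta,\qquad \wp=\frac1\gamma,\qquad \wp_0=\Big(1-\frac1{\sqrt2}\Big)\frac1\gamma .$$

Here

$$p=\frac{\gamma\rho}{2(1-\gamma\rho)^2-1},\qquad x=\frac{2p}{1-\gamma\rho}.$$

**Kantorovich-type.** Let $\beta,\lambda>0$. Suppose that $\|F'(\tau)^{-1}F''(\tau)\|\le\beta$ and that $\|F'(\tau)^{-1}[F''(w)-F''(\tau)]\|\le\lambda\|w-\tau\|$ on $B(\tau,\wp)$. Take

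$$f_*(\zeta)=\frac\lambda6\zeta^3+\frac\beta2\zeta^2-\zeta,\qquad \wp_0=\frac{\sqrt{\beta^2+2\lambda}-\beta}\lambda .$$

The hypotheses hold provided $\wp_0<\wp$, and

$$a=1-\beta\rho-\frac{\lambda\rho^2}2,\qquad x=\frac{\beta\rho+\lambda\rho^2}a,\qquad p=\frac{3\beta\rho+2\lambda\rho^2}{6a}.$$

## 4. Remarks and a numerical example

**Remark 4.1.** In the proof in [8], the convexity estimate for $f''$ produces an increment of $f''$ as a factor. That factor is absent from the next display and from $J_4$, where the summand $1/\zeta$ stands alone. The hypotheses do not bound it by $1$, since $f''$ may be multiplied by any large constant. The proof above establishes the theorem with $J_4$ exactly as defined in [8]. Because Lemma 2.1 discards this summand, the proof also works for any solution $\wp_*\in(0,\wp_1)$ of (4) when the summand $1/\zeta$ is replaced by another nonnegative quantity.

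**Remark 4.2.** Lemma 2.1 serves only to recover the particular radius $\wp_*$. Lemma 3.1 and the same induction give cubic convergence on $B(\tau,\rho)$, with constant $T/\rho^2$, for every $\rho\in(0,\wp_0)$ at which $\ell<1$ and $T\le1$.

**Example 4.3.** As in [8, Example 4.2], take $F(w)=e^w-1$ on $(-1,1)$ and $\tau=0$. The Kantorovich-type conditions hold with $\beta=1$ and $\lambda=e-1$. The table gives rounded values, with $\wp_*$ taken from [8].

| $\alpha$ | $\rho$ | $x$ | $p$ | $\ell$ | $T$ |
|---|---|---|---|---|---|
| 0 | $\wp_*\approx0.2153$ | 0.396 | 0.180 | 0.467 | 0.456 |
| 0 | 0.300 | 0.730 | 0.324 | 0.966 | 0.963 |
| 1 | $\wp_*\approx0.2118$ | 0.385 | 0.176 | 0.453 | 0.662 |
| 1 | 0.235 | 0.460 | 0.208 | 0.555 | 0.962 |

The first and third rows illustrate Lemma 2.1. By Remark 4.2, the other two rows give convergence balls larger than $B(\tau,\wp_*)$.

## 5. Conclusions

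The local convergence theorem of [8] follows from the error identity (9) and the scalar inequality of Lemma 2.1, with no loss in the radius, the error constant or the uniqueness ball. For a twice continuously differentiable operator with a nonsingular zero, the centered condition (3) with (M₁)–(M₄) suffices for all $\alpha\in[0,1]$.
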